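# CERTIFYING REUSE FROM NEARLY THE FEWEST POSSIBLE CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When interactions have order at most $h$, the value of an untested combination of $k$ elements is a signed sum of values on its proper subsets. The total absolute weight of that sum, called the amplification, governs how many reward samples a certificate needs. Earlier work obtains amplification $\Theta(k^h)$ from contexts of size at most $h$, and amplification at most $2^{h+1}-1$ after $2^h-1$ contexts are added. We determine the best amplification for every number $s$ of added contexts and every fixed $h$, up to constant or subpolynomial factors. For $s<2^h-1$ it is $\Theta(k^{h-\lfloor\log_2(s+1)\rfloor})$, with matching sample complexity. For larger $s$ it is $1+\Theta(1/k)+s^{-1+o(1)}$. Thus, for large $k$, coming within a factor $1+\varepsilon$ of direct measurement takes $\varepsilon^{-1-o(1)}$ contexts. This exponent is optimal and does not depend on $h$, whereas known dual polynomials lead to $\varepsilon^{-O(h)}$ contexts. The construction combines Behrend sets with an extension argument that cancels hash collisions exactly. It also certifies all backgrounds obtained by deleting at most $\rho\le h$ elements from the target, using $k^{\rho+o(1)}$ contexts and a number of samples logarithmic in $k$.

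## 1 INTRODUCTION

An evaluator who wants to reuse a skill or a tool in an untested combination pays two costs. Each distinct test context has to be built, and each context has to be sampled until its mean reward is known well enough. The two costs can be traded against each other, since a well placed context can replace many repetitions of badly placed ones. This paper asks for the rate of that exchange.

Anonymous (2026) formalizes the problem for contrasts of degree at most $h$ and a target with $k$ background elements. If only backgrounds of size at most $h$ are measured, the sample complexity is of order $L_h(k)^2\Delta^{-2}\log(1/\delta)$, where $L_h(k)=\Theta(k^h)$. Adding $2^h-1$ proper subsets lowers the amplification to at most $2^{h+1}-1$. These are two points on a curve. They leave open whether fewer added contexts would do, and how many are needed to remove the remaining factor of order $4^h$ from the sample bound. Results on approximate inclusion and exclusion give a partial answer to the second question. They yield amplification $1+\varepsilon$ from $O_h(\varepsilon^{-h})$ contexts (Linial & Nisan, 1990; Bun & Thaler, 2013).

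We describe the whole curve. Its first part is a staircase, on which the amplification loses one power of $k$ whenever $s+1$ doubles. On its second part, the amplification approaches one at nearly the same rate as for additive functions. This second statement is our main result. For each fixed $h$, it uses $n^{1+o(1)}$ contexts to cancel all $\Theta(n^h)$ interactions among $n$ elements exactly, with weights of bounded total size.

The paper makes three contributions.

- We prove matching bounds $\Theta_h(k^{h-\lfloor\log_2(s+1)\rfloor})$ on the amplification for $s<2^h-1$. The local sample complexity theorem is recovered, in order, at $s=0$. Exactly $2^h-1$ added contexts are needed to stop the growth with $k$.
- We construct exact reconstructions with amplification $1+\varepsilon$ from $\varepsilon^{-1-o(1)}$ contexts, for every fixed $h$ and $k\ge C_h/\varepsilon$. Every such reconstruction needs at least $2/\varepsilon-h$ added contexts.
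- We derive finite sample certificates for one target and for a whole neighborhood of targets. In the second case, the number of contexts is optimal up to a factor $k^{o(1)}$, and none of the targets is measured.

## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the model, the local interpolation formula, and the idea of calibrating by finite differences. That paper also solves a linear program for richer designs in one quadratic example. The duality between signed weights and bounded regression functions goes back to Elfving (1952), and its sequential use is developed by Fiez et al. (2019). These tools optimize within a given family of contexts. Here the family itself is chosen, subject to a limit on its size.

Linial & Nisan (1990) determine how well small intersections approximate a union. In the language of approximate degree, a reconstruction of an unmeasured target is a dual polynomial for OR (Špalek, 2008). Proposition 14 of Bun & Thaler (2013) gives amplification $1+O(h^2/n)$ by varying $n$ elements, once $n$ exceeds a constant multiple of $h^2$. Carathéodory's theorem reduces the support to $O_h(n^h)$ contexts, which gives amplification $1+O_h(s^{-1/h})$ for large $k$. The same objects describe pairs of distributions with equal $h$-wise marginals (Bogdanov et al., 2016), and Bogdanov et al. (2022) study simple samplers for such pairs. Replacing the randomness by $h$-wise independent bits cannot give nearly linear support for general $h$, since these bits require $\Omega_h(n^{\lfloor h/2\rfloor})$ sample points (Alon et al., 1986). We know of no earlier construction whose exponent is independent of $h$.

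Frankl & Pach (1983) prove that a nonzero signed measure annihilating all functions of degree at most $\ell$ has at least $2^{\ell+1}$ atoms. Moran & Rashtchian (2016) study related interpolation properties of subsets of the cube. Our staircase lower bound is a short consequence of the Frankl–Pach theorem. The additional step is to allow arbitrarily many local contexts and bound the weight they must carry.

Our construction borrows three ideas from additive combinatorics. Points on a sphere avoid convex linear equations (Behrend, 1946). Digit constructions can be analyzed at the first digit where the variables differ (Ruzsa, 1993). Intersecting random translates imposes several such conditions at once, as in the separating hash families of Wei et al. (2023). These ideas control functions of ordered tuples. An intervention sees only a set, so two elements with the same hash value must count as one. The main new step is to meet this requirement without spending an independent seed on each order of interaction.

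## 3 CONTEXT BUDGETS AND RECOVERY WEIGHTS

Fix a target background $U$ with $|U|=k>h\ge1$. Let $\mathcal P_h$ be the space of functions on subsets of $U$ of the form

$$f(T)=\sum_{|R|\le h}\theta_R\mathbf 1\{R\subseteq T\}.$$

We work with one scalar function. A calling rule is handled by applying the same weights to each of its marginal contrasts.

A background is *local* if it has at most $h$ elements. A *recovery vector* is a real vector $a$, indexed by the proper subsets of $U$, such that

$$f(U)=\sum_{T\subsetneq U}a_Tf(T)\qquad\text{for all }f\in\mathcal P_h.\tag{1}$$

Its amplification is $\|a\|_1$. Taking $f=1$ gives $\sum_Ta_T=1$, so the amplification is at least one, the value for direct measurement. Define

$$L_h(k,s)=\min\big\{\|a\|_1:\ a\text{ satisfies (1) and uses at most }s\text{ nonlocal backgrounds}\big\}.$$

Theorems 2 and 4 of Anonymous (2026) state that

$$L_h(k,0)=L_h(k)=\sum_{t=0}^h\binom kt\binom{k-t-1}{h-t}=\Theta_h(k^h),\qquad L_h(k,2^h-1)\le2^{h+1}-1.\tag{2}$$

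All our lower bounds on amplification use one consequence of (1). If $f\in\mathcal P_h$ has $f(U)=1$ and $|f|\le\eta$ on the support of $a$, then $\|a\|_1\ge1/\eta$. We call such an $f$ a *witness*.

Positive constants $c_h,C_h$ depend only on $h$. Logarithms without a subscript are natural.

## 4 THE LIMITS OF A FEW ADDED CONTEXTS

We begin with budgets too small for the complement design in (2).

**Theorem 1 (Amplification for small budgets).** *Let $0\le s<2^h-1$ and $\ell=\lfloor\log_2(s+1)\rfloor$. For every $k>h$,*

$$c_h\,k^{h-\ell}\le L_h(k,s)\le2^\ell-1+2^\ell L_{h-\ell}(k-\ell).$$

*In particular, $L_h(k,s)=\Theta_h(k^{h-\ell})$.*

The upper bound spends $2^\ell-1$ contexts on a finite difference that lowers the degree by $\ell$, and then interpolates locally. For the lower bound, degree $\ell$ suffices to build a bounded function that vanishes on every added context and equals one at the target. The remaining $h-\ell$ degrees make it small on all local backgrounds. Appendix A.1 contains the proof.

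For quadratic contrasts, budgets $s=0,1,2,3$ therefore give orders $k^2,k,k,1$. This agrees with the plateau in the values $97,\ 21.4,\ 19,\ 7$ found by greedy search in Anonymous (2026).

## 5 SPARSE CALIBRATION NEAR THE COST OF DIRECT MEASUREMENT

### 5.1 The optimal exponent

Once $s\ge2^h-1$, the amplification is bounded, and the question becomes how quickly it approaches one. The following theorem counts every measured context, local or not.

**Theorem 2 (Sparse calibration).** *There is an absolute constant $C$ with the following property. Put $K_h=\exp(Ch^3\log(2h))$. For every $h\ge1$ and all integers $k\ge n\ge2K_h$, there is a recovery vector $a$ with*

$$\|a\|_1\le1+\frac{4K_h}{n},\qquad|\operatorname{supp}a|\le n\exp\!\big(Ch^{7/3}(\log n)^{2/3}+Ch^7\big).\tag{3}$$

Thus $n^{1+o(1)}$ contexts give amplification at most $1+n^{-1+o(1)}$ whenever $h=o((\log n)^{1/7})$. An additive witness shows that the exponent cannot be improved.

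**Theorem 3 (Amplification for large budgets).** *For all $k>h$ and $s\ge2^h-1$,*

$$\frac{2}{\min\{k-1,\ s+h\}}\le L_h(k,s)-1\le C_h\left(\frac1k+\frac{\exp\big(C_h(\log s)^{2/3}\big)}{s}\right).\tag{4}$$

For fixed $h$ and $k\ge C_h/\varepsilon$, the least number of contexts giving amplification $1+\varepsilon$ is therefore $\varepsilon^{-1-o(1)}$ as $\varepsilon\to0$. Moreover, $k^{1+o(1)}$ contexts achieve the same order of excess amplification, $\Theta_h(1/k)$, as all $2^k-1$ proper subsets together.

### 5.2 A filter that removes all interactions

Choose $X\subseteq U$ with $|X|=n$, and let $g(Y)=f(U\setminus Y)$ for $Y\subseteq X$. The average of the $n$ values $g(\{x\})$ differs from the target $g(\varnothing)$ by $1/n$ times the sum of the linear coefficients of $g$. It is enough to measure that sum with bounded total weight. This calls for weights that retain every linear term and remove every interaction.

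**Proposition 1 (Sparse singleton filter).** *There is an absolute constant $C$ such that, for all $h,n\ge1$ and every set $X$ of size $n$, some real function $\varphi$ on the nonempty subsets of $X$ satisfies*

$$\sum_{Y\supseteq R}\varphi(Y)=\begin{cases}1,&|R|=1,\\0,&2\le|R|\le h,\end{cases}\tag{5}$$

*together with*

$$\|\varphi\|_1\le\exp(Ch^3\log(2h)),\qquad|\operatorname{supp}\varphi|\le n\exp\!\big(Ch^{7/3}(\log n)^{2/3}+Ch^7\big).$$

Writing $\Phi=\sum_Y\varphi(Y)$, the resulting reconstruction is

$$f(U)=\frac1{n-\Phi}\left(\sum_{x\in X}f(U\setminus\{x\})-\sum_Y\varphi(Y)f(U\setminus Y)\right).\tag{6}$$

The filter is built in three stages. First, each element receives a color with $h^2$ coordinates. All coordinates are generated from one seed of $(1+o(1))\log_2n$ bits. A Fourier character of the colors of two or more elements has mean zero as soon as one coordinate carries a suitable convex equation.

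Second, we combine such characters into a function that depends only on the set of colors present and equals one on a single color. Its values on tuples with repeated colors are forced by its values on shorter tuples. An extension lemma meets these constraints while giving up convexity in only a few coordinates.

Third, we expand this function in indicators of subsets of colors and pull those subsets back to $X$. Appendices A.2–A.5 carry out the construction, and Appendix A.6 deduces Theorems 2 and 3.

## 6 FINITE SAMPLE CERTIFICATES

### 6.1 One target

A *menu* is a family of backgrounds fixed before sampling. Queries within the menu may be adaptive and randomized. As in Anonymous (2026), a query at $T$ returns an independent Bernoulli reward with mean $f(T)$, where $f\in\mathcal P_h$ takes values in $[1/4,3/4]$. The promise is $|f(U)-1/2|\ge\Delta$, and the correct side must be returned with probability at least $1-\delta$.

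**Corollary 1 (Sample complexity at every budget).** *Let $0<\Delta\le c_h$, $0<\delta\le1/4$, and $\ell=\min\{h,\lfloor\log_2(s+1)\rfloor\}$. Over menus consisting of the local backgrounds and at most $s$ other proper subsets, the least worst case expected number of samples is*

$$\Theta_h\left(\frac{k^{2(h-\ell)}}{\Delta^2}\log\frac1\delta\right).$$

*Furthermore, $\big\lceil L_h(k,s)^2\log(1/\delta)/(2\Delta^2)\big\rceil$ samples always suffice.*

Apart from rounding, the last quantity is $L_h(k,s)^2$ times the Hoeffding budget for measuring the target directly. The complement design bounds this ratio by $(2^{h+1}-1)^2$. Sparse calibration brings it to $1+\varepsilon$ with $\varepsilon^{-1-o(1)}$ contexts.

### 6.2 A neighborhood of targets

A deployed system may lose a few of its background elements. Let $\mathcal F_\rho=\{U\setminus R:|R|\le\rho\}$. Certifying its members separately takes at least of order $k^\rho$ samples, and identifying the entire function takes of order $k^h$ contexts. The filter lets all these targets share one small menu and one set of samples.

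**Theorem 4 (Simultaneous certification).** *Let $1\le\rho\le h$ and $k\ge(h+1)(\rho+1)$. There is a menu disjoint from $\mathcal F_\rho$, of size at most $k^\rho\exp(C_h(\log k)^{2/3})$, on which $N$ samples give estimates satisfying*

$$\max_{T\in\mathcal F_\rho}|\widehat f(T)-f(T)|\le C_h\sqrt{\frac{\log(k/\delta)}{N}}$$

*with probability at least $1-\delta$. Every menu whose exact means determine $f$ on $\mathcal F_\rho$ has at least $\binom k\rho$ members.*

Hence $O_h(\Delta^{-2}\log(k/\delta))$ samples decide every target in $\mathcal F_\rho$ whose gap is at least $\Delta$. Appendices A.7 and A.8 prove the results of this section.

## 7 DISCUSSION AND CONCLUSION

Interaction order sets the number of contexts needed to make the amplification bounded, namely $2^h-1$. It does not affect the exponent with which the amplification then approaches one.

Theorem 2 also has a consequence for bounded indistinguishability. Take $k=n$, split $a$ into positive and negative parts, add a unit mass at $U$ to the negative part, and normalize both. This gives two distributions on $n$ bits with identical $h$-wise marginals and only $n^{1+o(1)}$ atoms. A single AND of all the bits distinguishes them with advantage $1-O_h(1/n)$.

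Several questions remain. We do not know whether the subpolynomial factor in (4) is necessary. The constants grow rapidly with $h$, so the construction is asymptotic and is not proposed for small instances. It does not decide whether $2^{O(h)}$ contexts can give amplification bounded independently of $h$. Our lower bounds concern menus fixed in advance, and they do not cover an evaluator who draws the menu itself at random. Finally, every guarantee is conditional on the degree bound.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Sections 3 and 6 give the assumptions, and Appendix A gives the proofs and states the outside results they use.

## REFERENCES

Noga Alon, László Babai, and Alon Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

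Anonymous. Certifying reuse for LLM components from local interventions. Submission to ICLR 2027, 2026.

Felix A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

Andrej Bogdanov, Krishnamoorthy Dinesh, Yuval Filmus, Yuval Ishai, Avi Kaplan, and Akshayaram Srinivasan. Bounded indistinguishability for simple sources. In *ITCS*, 2022.

Mark Bun and Justin Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *arXiv:1302.6191*, 2013.

Gustav Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23(2):255–262, 1952.

Tanner Fiez, Lalit Jain, Kevin Jamieson, and Lillian Ratliff. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

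Peter Frankl and János Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

Shay Moran and Cyrus Rashtchian. Shattered sets and the Hilbert function. In *MFCS*, 2016.

Imre Z. Ruzsa. Solving a linear equation in a set of integers I. *Acta Arithmetica*, 65(3):259–282, 1993.

Robert Špalek. A dual polynomial for OR. *arXiv:0803.4516*, 2008.

Xin Wei, Xiande Zhang, and Gennian Ge. Separating hash families with large universe. *arXiv:2310.19440*, 2023.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 1

For the upper bound, choose $D\subseteq U$ with $|D|=\ell$. For $T\subseteq U\setminus D$, set

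$$g(T)=\sum_{V\subseteq D}(-1)^{\ell-|V|}f(T\cup V).$$

Only monomials containing $D$ survive, so $g$ has degree at most $h-\ell$. By (2), $g(U\setminus D)$ is a combination of the values $g(T)$ with $|T|\le h-\ell$, of total absolute weight $L_{h-\ell}(k-\ell)$. Each such value is a signed sum of $2^\ell$ local values of $f$. On the other hand, $g(U\setminus D)$ equals $f(U)$ plus a signed sum of $2^\ell-1\le s$ values on proper subsets. Solving for $f(U)$ gives the bound.

For the lower bound, we use the theorem of Frankl & Pach (1983) in its dual form: on any family of fewer than $2^{\ell+1}$ sets, every real function is the restriction of a function of degree at most $\ell$.

Let $T_1,\dots,T_m$, with $m\le s$, be the nonlocal backgrounds used. Choose one element from each $U\setminus T_i$, and let $H$ be the set of chosen elements. Each trace $T_i\cap H$ differs from $H$, and $m+1<2^{\ell+1}$. Hence some function $P$ of degree at most $\ell$ on the subsets of $H$ has $P(H)=1$ and $P(T_i\cap H)=0$ for all $i$.

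Since $|H|\le m<2^h$, there are only finitely many configurations of traces, up to relabeling, for a given $h$. Fixing one $P$ for each configuration and each $\ell$ gives a bound $|P|\le D_h$ on all subsets of $H$, with $D_h$ depending only on $h$. Define

$$f_*(T)=P(T\cap H)\left(\frac{|T|}{k}\right)^{h-\ell}.\tag{7}$$

Then $f_*\in\mathcal P_h$, $f_*(U)=1$, and $|f_*|\le D_h$ everywhere. It vanishes at each $T_i$ and has absolute value at most $D_h(h/k)^{h-\ell}$ on local backgrounds. This witness proves the lower bound. □

### A.2 Colorings with a shared seed

Throughout A.2–A.5, let $J=h^2$, let $p>J$ be prime, and call the points of $\Omega=\mathbb F_p^J$ *colors*. The $J$ coordinates of a color are called *slots*.

For $1\le r\le h$, a *frequency* is a vector $\xi\in\mathbb F_p^r$ with sum zero. Its character on $\mathbb F_p^r$ is $\chi_\xi(z)=\exp(2\pi\mathrm i\,\xi\cdot z/p)$. Let $\mathcal A_r$ be the complex span of these characters. Assigning one tensor factor to each slot identifies $\mathcal A_r^{\otimes J}$ with the functions on $\Omega^r$ that are invariant under translating all $r$ colors by a common vector. On both spaces, $\|\cdot\|$ denotes the sum of the absolute Fourier coefficients. This norm is submultiplicative.

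An integer vector of length $r$ is *admissible* if its sum is zero, $r-1$ of its entries are at least $2^{h-r}$, and the remaining entry is at least $2^{h-r}-2^h$. For $r=1$ this is the zero vector. For $r\ge2$ there is exactly one negative entry, and the positive entries sum to less than $2^h$. A frequency is admissible if it is the reduction modulo $p$ of an admissible vector. Put

$$\mathcal I_r^N=\operatorname{span}\big\{\chi_{\xi^1}\otimes\dots\otimes\chi_{\xi^J}:\ \text{at least }N\text{ of the frequencies }\xi^j\text{ are admissible}\big\}.$$

This space is invariant under permutations of the $r$ colors.

**Lemma 1 (Shared seed).** *Let $w\ge6J$ be an integer, and suppose $2^{hw}\le p\le2^{hw+1}$. There are a set $X_0$ with $\log_2|X_0|\ge hw^3-6Jhw^2$ and a family of $p^{w(w+J-1)}$ maps $H_\theta:X_0\to\Omega$ such that, for uniform $\theta$,*

$$\mathbb E_\theta F\big(H_\theta(x_1),\dots,H_\theta(x_r)\big)=0$$

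*whenever $2\le r\le h$, $F\in\mathcal I_r^1$, and $x_1,\dots,x_r\in X_0$ are distinct.*

*Proof.* Let $Q=\lceil p/2^h\rceil$. The squared Euclidean norm takes at most $wQ^2$ values on $\{0,\dots,Q-1\}^w$. Let $\mathcal B$ be a largest level set, viewed in $\mathbb F_p^w$. Its density $\beta$ satisfies

$$\beta\ge\frac{2^{-hw}}{wp^2},\qquad\text{so}\qquad\log_2(1/\beta)\le6hw.$$

Suppose that $c$ is admissible of length $r\ge2$, that $d_1,\dots,d_r\in\mathcal B$, and that $\sum_ic_id_i=0$ modulo $p$. Each coordinate of the integer sum has absolute value at most $2^h(Q-1)<p$, so the equation holds over the integers. It expresses one point of a sphere as a convex combination, with positive weights, of the other points. Strict convexity forces $d_1=\dots=d_r$. Since $\sum_ic_i=0$, the same conclusion holds in every translate of $\mathcal B$.

Let $V$ be the space of $w$-tuples of polynomials over $\mathbb F_p$ of degree less than $w$. For $x\in V$ and $j\in\{1,\dots,J\}$, write

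$$x(t)=\sum_{m=0}^{w-1}d_{jm}(x)(t-j)^m,\qquad d_{jm}(x)\in\mathbb F_p^w.$$

Choose independent uniform shifts $b_{jm}\in\mathbb F_p^w$, and let

$$X_0=\{x\in V:\ d_{jm}(x)\in\mathcal B+b_{jm}\text{ for all }j,m\}.$$

Its expected size is $p^{w^2}\beta^{Jw}$. Fix shifts attaining at least this size. This gives the stated bound on $|X_0|$.

Let $\lambda_1,\dots,\lambda_J\in\mathbb F_p[t]$ be the Lagrange polynomials for the nodes $1,\dots,J$. Let $\theta$ range over all linear functionals on the space of $w$-tuples of polynomials of degree less than $w+J-1$. Define

$$H_\theta(x)=\big(\theta(\lambda_1x),\dots,\theta(\lambda_Jx)\big).$$

It suffices to treat $F=\chi_{\xi^1}\otimes\dots\otimes\chi_{\xi^J}$ with some $\xi^j$ admissible. Its value at the colors of $x_1,\dots,x_r$ is $\exp(2\pi\mathrm i\,\theta(P)/p)$, where

$$P=\sum_{i=1}^r\alpha_ix_i,\qquad\alpha_i=\sum_{j'=1}^J\xi_i^{j'}\lambda_{j'}.$$

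The mean is zero provided $P\ne0$. All frequencies have sum zero, so $\sum_i\alpha_i=0$ and $P=\sum_i\alpha_i(x_i-x_1)$.

Let $m$ be the least index for which the vectors $d_{jm}(x_i)$ are not all equal. Every $x_i-x_1$ is divisible by $(t-j)^m$, and $\alpha_i(j)=\xi_i^j$. The coefficient of $(t-j)^m$ in $P$ is therefore $\sum_i\xi_i^jd_{jm}(x_i)$. These vectors lie in one translate of $\mathcal B$ and are not all equal, so the coefficient is nonzero. □

### A.3 Extension from tuples with repeated colors

For a partition $\pi$ of $\{1,\dots,r\}$, let $Z_\pi\subseteq\mathbb F_p^r$ consist of the vectors that are constant on each block. If $\pi'$ refines $\pi$, then $Z_\pi\subseteq Z_{\pi'}$. Call $\pi$ *proper* if it has fewer than $r$ blocks. A tuple in $\Omega^r$ has a repeated color exactly when it lies in $Z_\pi^J$ for some proper $\pi$.

**Lemma 2 (Extension).** *Let $2\le r\le h$, $r-2\le N\le J$, and $F\in\mathcal A_r^{\otimes J}$. Suppose that for every proper $\pi$, some $F_\pi\in\mathcal I_r^N$ with $\|F_\pi\|\le W$ agrees with $F$ on $Z_\pi^J$. Then a single function $\widetilde F\in\mathcal I_r^{N-r+2}$ agrees with $F$ on all these sets and satisfies $\|\widetilde F\|\le(2Jr^{2r})^rW$.*

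*Proof.* We define operators on one slot and use them to decompose the identity on $\mathcal A_r^{\otimes J}$.

*Operators on one slot.* Two characters agree on $Z_\pi$ exactly when their frequencies have the same sums over the blocks of $\pi$. Choose one representative from each such class of frequencies, taking an admissible one whenever the class contains one. Let $S_\pi:\mathcal A_r\to\mathcal A_r$ be the linear map that replaces each character by its representative. It has the following properties.

- It has operator norm at most one and sends admissible characters to admissible characters.
- The function $S_\pi g$ agrees with $g$ on $Z_\pi$.
- The function $S_\pi g$ depends only on $g|_{Z_\pi}$, because distinct characters of $Z_\pi$ are linearly independent.

For a partition $\tau$, let $E_\tau$ be multiplication by the indicator that the level sets of $z\in\mathbb F_p^r$ are exactly the blocks of $\tau$. Then $\sum_\tau E_\tau=\mathrm{Id}$. To bound its norm, choose representatives $u_1,u_2,\dots$ of the blocks. The indicator is a product of factors $\mathbf 1\{z_u=z_v\}$ within blocks and factors $1-\sum_{i'<i}\mathbf 1\{z_{u_i}=z_{u_{i'}}\}$. Each equality indicator has norm one, so $\|E_\tau\|\le r!$.

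*Terms.* A *term of type $\pi$* is an operator $T=T_1\otimes\dots\otimes T_J$, together with a set of marked slots, satisfying the following conditions.

1. The number of marked slots is less than the number of blocks of $\pi$.
2. In an unmarked slot, $T_j$ is a possibly empty product of operators $S_\sigma$, with each $\sigma$ equal to or coarser than $\pi$.
3. In a marked slot, $T_jg$ depends only on $g|_{Z_\pi}$.
4. If $u$ and $v$ lie in different blocks of $\pi$, there is a marked slot $j$ such that every function in the range of $T_j$ vanishes when $z_u=z_v$.

The identity, with no marked slots, is a term whose type has one block.

*Splitting a term.* Let $T$ have proper type $\pi$ and $q$ unmarked slots. On these slots, compose $T$ on the left with the telescoping identity

$$\mathrm{Id}^{\otimes q}=S_\pi^{\otimes q}+\sum_{l=1}^q\sum_\tau S_\pi^{\otimes(l-1)}\otimes E_\tau(\mathrm{Id}-S_\pi)\otimes\mathrm{Id}^{\otimes(q-l)}.\tag{8}$$

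Call the operator arising from the first summand *finished*, and denote it by $T^\circ$.

Functions in the range of $\mathrm{Id}-S_\pi$ vanish on $Z_\pi$. We may therefore omit every $\tau$ that is equal to or coarser than $\pi$. For each remaining pair $(l,\tau)$, mark the $l$th unmarked slot, say $j$. Assign to the resulting operator the common refinement $\pi'$ of $\pi$ and $\tau$. This partition has more blocks than $\pi$.

We check that the result is a term of type $\pi'$. Conditions 1 and 2 are immediate, as is condition 3 in the previously marked slots. In the new marked slot, $E_\tau(\mathrm{Id}-S_\pi)T_jg$ depends only on the restriction of $T_jg$ to $Z_\tau\cup Z_\pi\subseteq Z_{\pi'}$. By condition 2 for $T$, this restriction depends only on $g|_{Z_{\pi'}}$. For condition 4, a pair separated by $\pi'$ is separated by $\pi$ or by $\tau$. A previously marked slot handles the first case, and the factor $E_\tau$ handles the second.

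*The extension.* Start with the identity and keep splitting terms of proper type. The number of blocks increases at every step, so the process stops. It writes the identity as a sum of finished operators and of terms whose type has $r$ blocks. By condition 4, the latter produce functions that vanish on every tuple with a repeated color. Hence

$$\widetilde F=\sum_{\text{finished }T^\circ}T^\circ F$$

agrees with $F$ on all such tuples.

Suppose $T^\circ$ arises from a term of type $\pi$. Each of its tensor factors depends only on the restriction of its argument to $Z_\pi$. Consequently $T^\circ F=T^\circ F_\pi$. There are at most $r-2$ marked slots, and every other factor sends admissible characters to admissible characters. Thus $T^\circ F_\pi\in\mathcal I_r^{N-r+2}$.

Finally, give each term the weight $\prod_j\|T_j\|$. This bounds the norm of its finished operator. There are at most $r^r$ partitions, so the terms produced by one application of (8) have total weight at most $2Jr^rr!\le2Jr^{2r}$ times the weight of their parent. Terms of proper type occur only at depths $0,\dots,r-2$. Therefore

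$$\|\widetilde F\|\le W\sum_{t=0}^{r-2}(2Jr^{2r})^t\le(2Jr^{2r})^rW.\qquad\square$$

### A.4 A function of the set of colors

For a function $G$ on the nonempty subsets of $\Omega$ of size at most $h$, write $G_r(z_1,\dots,z_r)=G(\{z_1,\dots,z_r\})$. Repeated colors are allowed.

**Lemma 3 (Compatible tests).** *There is a complex valued $G$, equal to one on singletons, such that $G_r\in\mathcal I_r^1$ and $\|G_r\|\le W_h:=(2h^{2h+2})^{h^2}$ for all $1\le r\le h$.*

*Proof.* We first show that frequencies can be lifted. Let $\pi$ partition $\{1,\dots,r\}$ into $d<r$ blocks. Every frequency of length $d$ is the vector of block sums of some frequency of length $r$. An admissible frequency has an admissible lift, as follows. In each block, give all but one index the integer value $2^{h-r}$, and give the last index the remainder of the prescribed sum. This lowers the prescribed value by at most $(r-d)2^{h-r}$. Both lower bounds in the definition of admissibility are preserved, because

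$$2^{h-d}-(r-d)2^{h-r}\ge2^{h-r}.$$

Put $N_r=J-(r-1)(r-2)/2$. We define $G$ by induction on the size of its argument, maintaining

$$G_r\in\mathcal I_r^{N_r},\qquad\|G_r\|\le\prod_{i=2}^r(2Ji^{2i})^i.$$

The constant $G_1=1$ lies in $\mathcal I_1^J$.

Suppose $G$ is defined on sets of size less than $r$. Let $F(z_1,\dots,z_r)=G(\{z_1,\dots,z_r\})$ if some color is repeated, and let $F=0$ otherwise. This function is symmetric and translation invariant. If $\pi$ has $d<r$ blocks, then on $Z_\pi^J$ the function $F$ is $G_d$ evaluated at the colors of the blocks. Lift each frequency in the expansion of $G_d$, using admissible lifts for admissible frequencies. This gives $F_\pi\in\mathcal I_r^{N_d}\subseteq\mathcal I_r^{N_{r-1}}$, which agrees with $F$ on $Z_\pi^J$ and satisfies $\|F_\pi\|\le\|G_d\|$.

Since $N_r=N_{r-1}-r+2$, Lemma 2 gives $\widetilde F\in\mathcal I_r^{N_r}$. Average it over all permutations of the $r$ colors. This preserves membership in $\mathcal I_r^{N_r}$, the norm bound, and the values on tuples with repetitions. Use its values on tuples of distinct colors to define $G$ on sets of size $r$. The averaged function is then exactly $G_r$.

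The induction ends with $N_h\ge1$, and the displayed product is at most $W_h$. □

**Lemma 4 (Expansion in subsets).** *For the function $G$ of Lemma 3, there is a real function $\psi$ on subsets of $\Omega$ such that*

$$\operatorname{Re}G(A)=\sum_{Y\supseteq A}\psi(Y)\qquad(1\le|A|\le h),$$

*with $|\operatorname{supp}\psi|\le p^{Jh}$ and $\|\psi\|_1\le he^h(10e)^{4h}W_h$.*

*Proof.* For a complex function $u$ on nonempty sets of at most $h$ colors, let $\|u\|_*$ be the least value of $\|\psi\|_1$ over complex representations $u(A)=\sum_{Y\supseteq A}\psi(Y)$. Such representations exist by Möbius inversion, and $\|\cdot\|_*$ is a norm.

For $v:\Omega\to\mathbb C$, put $m_v(A)=\prod_{z\in A}v(z)$. If $v$ takes values in $[0,1]$, then $m_v(A)$ is the probability that $A$ lies in a random set containing each $z$ independently with probability $v(z)$. Hence $\|m_v\|_*\le1$.

If only $|v|\le1$, write $v=v_1-v_2+\mathrm iv_3-\mathrm iv_4$, with each $v_l$ taking values in $[0,1]$. The function $m_{t_1v_1+\dots+t_4v_4}$ is a polynomial of degree at most $h$ in each $t_l$. It has norm at most one on the grid $\{0,\frac1{4h},\dots,\frac14\}^4$. At any point of the unit disc, the absolute values of the Lagrange basis polynomials for one grid coordinate sum to at most

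$$\sum_{j=0}^h\frac{(5/4)^h(4h)^h}{j!(h-j)!}=\frac{(10h)^h}{h!}\le(10e)^h.$$

Interpolating at $(1,-1,\mathrm i,-\mathrm i)$ gives $\|m_v\|_*\le(10e)^{4h}$.

Each character in the expansion of $G_r$ has the form $\prod_{i=1}^ru_i(z_i)$ with $|u_i|=1$. Let $\zeta_1,\dots,\zeta_r$ be independent uniform $(h+1)$st roots of unity, and let $v_\zeta=r^{-1}\sum_i\zeta_iu_i$. For $1\le|A|\le h$,

$$r^r\,\mathbb E\big[(\zeta_1\cdots\zeta_r)^{-1}m_{v_\zeta}(A)\big]=\sum_{\substack{\sigma:A\to\{1,\dots,r\}\\\text{bijective}}}\ \prod_{z\in A}u_{\sigma(z)}(z).$$

Indeed, a map $\sigma$ survives the expectation only if every fiber has size congruent to one modulo $h+1$, and hence equal to one. Sum this identity against the Fourier coefficients of the symmetric function $G_r$ and divide by $r!$. The right side becomes $\mathbf 1\{|A|=r\}G(A)$. This function therefore has norm at most $(r^r/r!)(10e)^{4h}W_h$. Summing over $r$ and taking real parts gives the stated bound on $\|\psi\|_1$.

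The representation imposes at most $|\Omega|^h=p^{Jh}$ real linear equations. If the support of $\psi$ is larger, the corresponding columns are dependent. Move along a dependence, in a direction that does not increase $\|\psi\|_1$, until a coefficient vanishes. Repeating this step gives the support bound. □

### A.5 Proof of Proposition 1

Put $v=(h^{-1}\log_2n)^{1/3}$ and $w=\lceil v\rceil+6J$. By Bertrand's postulate, there is a prime $p\in[2^{hw},2^{hw+1}]$, and $p>J$. Lemma 1 gives

$$\log_2|X_0|\ge hw^2(w-6J)\ge\log_2n,$$

so we may identify $X$ with a subset of $X_0$. With $\psi$ from Lemma 4, define for nonempty $Y\subseteq X$

$$\varphi(Y)=\mathbb E_\theta\sum_{Y'\subseteq\Omega}\psi(Y')\,\mathbf 1\{X\cap H_\theta^{-1}(Y')=Y\}.$$

Then $\|\varphi\|_1\le\|\psi\|_1\le\exp(O(h^3\log(2h)))$. For a set $R=\{x_1,\dots,x_r\}$ of size $1\le r\le h$,

$$\sum_{Y\supseteq R}\varphi(Y)=\mathbb E_\theta\sum_{Y'\supseteq H_\theta(R)}\psi(Y')=\operatorname{Re}\mathbb E_\theta G_r\big(H_\theta(x_1),\dots,H_\theta(x_r)\big).$$

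This equals one for $r=1$. It equals zero for $r\ge2$ by Lemmas 1 and 3. This proves (5).

Each seed contributes at most $p^{Jh}$ sets. Since $w\ge h$,

$$\log_2|\operatorname{supp}\varphi|\le(hw+1)(w^2+Jw+Jh)\le hw^3+5Jhw^2.$$

Also $w-v\le7J$, so $hw^3\le hv^3+21Jhw^2$. Using $J=h^2$ and $w\le v+7h^2$, we obtain

$$\log_2|\operatorname{supp}\varphi|\le\log_2n+26h^3w^2\le\log_2n+O\big(h^{7/3}(\log n)^{2/3}+h^7\big).\qquad\square$$

### A.6 Proofs of Theorems 2 and 3

Choose $X\subseteq U$ of size $n$, and take $\varphi$ from Proposition 1. The function $g(Y)=f(U\setminus Y)$ on subsets of $X$ has degree at most $h$. Applying (5) to each nonconstant monomial gives

$$\sum_Y\varphi(Y)\big(g(Y)-g(\varnothing)\big)=\sum_{x\in X}\big(g(\{x\})-g(\varnothing)\big).\tag{9}$$

Since $|\Phi|\le K_h\le n/2$, this rearranges to (6). All contexts in (6) are proper subsets of $U$, and their total absolute weight is at most

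$$\frac{n+K_h}{n-K_h}\le1+\frac{4K_h}n.$$

There are at most $n+|\operatorname{supp}\varphi|$ of them. Taking $C$ larger than the constant of Proposition 1 by one absorbs the extra $n$. This proves Theorem 2.

For the upper bound in Theorem 3, choose $B_h$ so that the support bound in (3) is at most $n\exp(B_h(\log n)^{2/3})$ for all $n\ge2$. Let

$$n=\min\Big\{k,\ \big\lfloor s\exp\big(-B_h(\log s)^{2/3}\big)\big\rfloor\Big\}.$$

If $n\ge2K_h$, Theorem 2 uses at most $s$ contexts and gives (4). Otherwise, for $C_h\ge B_h$, the parenthesis in (4) is at least $1/(2K_h+1)$. The bound then follows from the complement design in (2), after enlarging $C_h$.

For the lower bound, fix a recovery vector using at most $s$ nonlocal backgrounds. Let $H\subseteq U$ consist of $h+1$ arbitrary elements, together with one element outside each nonlocal background used. Then $q=|H|$ satisfies $2\le q\le\min\{k,s+h+1\}$, and no measured background contains $H$. The additive function

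$$f_*(T)=\frac{2|T\cap H|-q+1}{q+1}$$

equals one at $U$ and has absolute value at most $(q-1)/(q+1)$ on every measured background. Thus $\|a\|_1\ge1+2/(q-1)$. □

### A.7 Proof of Corollary 1

Let $a$ be an optimal recovery vector, and put $L=\|a\|_1$. Draw $T$ with probability $|a_T|/L$, observe a reward $y$ there, and record

$$\tfrac12+L\operatorname{sign}(a_T)\big(y-\tfrac12\big).$$

Since $\sum_Ta_T=1$, this variable has mean $f(U)$. It lies in an interval of length $L$. By Hoeffding's inequality, the average of $N$ independent copies falls on the wrong side of $1/2$ with probability at most $\exp(-2N\Delta^2/L^2)$. This proves the explicit budget. Theorem 1 and (2) then give the upper order.

For the lower bound, fix a menu. If $\ell<h$, let $f_*$ be the witness (7). If $\ell=h$, let $f_*=1$. In both cases $f_*(U)=1$, $|f_*|\le D_h$ everywhere, and $|f_*|\le\eta:=D_h(h/k)^{h-\ell}$ on the menu. For $\Delta\le1/(4D_h)$, the functions $f_\pm=\frac12\pm\Delta f_*$ are valid instances with opposite answers.

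Lemma 1 of Kaufmann et al. (2016) states that, for a procedure that stops almost surely and any event $E$ determined at stopping,

$$\sum_T\mathbb E_+[N_T]\operatorname{kl}\big(f_+(T),f_-(T)\big)\ge\operatorname{kl}\big(\mathbb P_+(E),\mathbb P_-(E)\big).$$

Here $N_T$ counts the queries at $T$, and $\operatorname{kl}$ is the Bernoulli divergence. For $|x|\le1/4$, we have $\operatorname{kl}(\frac12+x,\frac12-x)\le4x^2/(\frac14-x^2)\le22x^2$. Taking $E$ to be a positive answer gives

$$22\Delta^2\eta^2\,\mathbb E_+N\ge\operatorname{kl}(1-\delta,\delta)\ge\tfrac14\log(1/\delta).$$

This is the required lower order. □

### A.8 Proof of Theorem 4

Apply Proposition 1 with $X=U$ and degree $h+1$. Let $g$ have degree at most $h$, and let $x\in U$. The function $Y\mapsto\mathbf 1\{x\in Y\}g(Y)$ has degree at most $h+1$, so (9) gives

$$g(\{x\})=\sum_Y\varphi(Y)\mathbf 1\{x\in Y\}g(Y).$$

For fixed $Z$, the function $Y\mapsto g(Y\cup Z)$ also has degree at most $h$. Applying the identity $\rho$ times yields

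$$g(\{x_1,\dots,x_\rho\})=\sum_{Y_1,\dots,Y_\rho}\Big(\prod_{i=1}^\rho\varphi(Y_i)\mathbf 1\{x_i\in Y_i\}\Big)\,g(Y_1\cup\dots\cup Y_\rho).$$

The $x_i$ may repeat, so this covers every nonempty $R$ with $|R|\le\rho$. For $R=\varnothing$ we use $g(\varnothing)$ itself. All these weight vectors are dominated in absolute value by one measure $\nu_0$: the image of $|\varphi|^{\otimes\rho}$ under taking unions, plus a unit mass at $\varnothing$. Its mass is at most $K_{h+1}^\rho+1$.

Now take $g(Y)=f(U\setminus Y)$. To avoid measuring $\mathcal F_\rho$, fix disjoint sets $B_1,\dots,B_{h+1}\subseteq U$ of size $\rho+1$. For any $Y$, the function $S\mapsto g(Y\cup\bigcup_{i\in S}B_i)$ has degree at most $h$ in $h+1$ indicators. Its alternating sum vanishes, so

$$g(Y)=\sum_{\varnothing\ne S\subseteq\{1,\dots,h+1\}}(-1)^{|S|+1}g\Big(Y\cup\bigcup_{i\in S}B_i\Big).$$

Substitute this for every $Y$ in the support of $\nu_0$. We obtain identities $g(R)=\sum_Yb^R_Yg(Y)$ for all $|R|\le\rho$, and a measure $\nu$ with $|b^R_Y|\le\nu(Y)$ that is supported on sets of size greater than $\rho$. Its mass $M$ and its support size are at most $2^{h+1}$ times those of $\nu_0$. The menu $\{U\setminus Y:\nu(Y)>0\}$ therefore has the stated size and is disjoint from $\mathcal F_\rho$.

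Draw $Y$ with probability $\nu(Y)/M$ and observe a reward $y$ at $U\setminus Y$. For every $R$, the variable $Mb^R_Yy/\nu(Y)$ has mean $f(U\setminus R)$ and absolute value at most $M$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the averages over $N$ samples have error at most

$$M\sqrt{\frac{2\log(2|\mathcal F_\rho|/\delta)}N}.$$

Since $M=O_h(1)$ and $|\mathcal F_\rho|\le(k+1)^\rho$, this proves the estimate.

Finally, Möbius inversion shows that the values $g(R)$ with $|R|\le\rho$ can be prescribed arbitrarily by a function of degree at most $\rho\le h$. The evaluations on $\mathcal F_\rho$ are thus linearly independent on $\mathcal P_h$. If a menu has fewer than $|\mathcal F_\rho|$ members, some function in $\mathcal P_h$ vanishes on the menu but not on all of $\mathcal F_\rho$. Adding a small multiple of it to the constant $1/2$ gives two valid instances with the same measured means and different values on $\mathcal F_\rho$. A determining menu therefore has at least $|\mathcal F_\rho|\ge\binom k\rho$ members. □
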